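\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Hl}{\mathcal{H}_\lambda}
\newcommand{\loss}{\operatorname{Loss}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\blue}{\mathrm{blue}}

\begin{document}

\title{How Stable Can Peer Review Aggregation Be?\\
Nearly Tight Bounds for Mappings of Bounded Slope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsubsection*{Abstract}
Noothigattu, Shah and Procaccia correct commensuration bias in peer review by fitting one monotonic mapping from criteria scores to recommendations. Barcel\'o, Duarte, Rojas and Steifer showed that the resulting method is discontinuous, and asked whether it can be repaired. We determine, up to a logarithmic factor, how stable an accurate repair can be. Suppose that $n$ reviewers score $m$ papers on $d$ criteria, where $2\le n\le m$, and let $\mu=\min\{d,\log m\}$. Consider any learning rule whose $L(p,p)$ loss, for a fixed $p$, is within a constant factor of the loss of the best monotonic mapping of bounded slope. We prove that it sometimes amplifies a perturbation of the scores by a factor $\Omega(\mu/\log\mu)$, where a perturbation is measured by the largest $L_1$ change to a review. This happens even if the reviewers agree on every recommendation. Conversely, for a sufficiently large constant factor in the loss, we construct a method with amplification $O(\mu)$. At that level of accuracy, therefore, stability independent of the size of the conference is attainable if and only if the number of criteria is bounded.

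\section{Introduction}

\paragraph{\underline{Context}.}
Two reviewers who agree on the novelty and the soundness of a paper may still disagree on accepting it, because they weigh these criteria differently. Lee \cite{lee} calls this \emph{commensuration bias}. Noothigattu et al.\ \cite{N} proposed to fit a single monotonic mapping from score vectors to recommendations, by minimizing an $L(p,q)$ loss, and to grade all papers through that mapping. Their method has been used at several conferences \cite{kitch}.

Barcel\'o et al.\ \cite{B} examined the method when reviewers may disagree on the scores. Among other defects, they found that it is discontinuous: an arbitrarily small change in a score can move the grade of a paper by a fixed amount. They asked whether some modification behaves better. They sketched one based on linear mappings, but cautioned that reviewers appear to be non-linear. They also noted that the failures already occur with one criterion, and so attributed them to the particular method rather than to the task of combining several criteria.

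Continuity alone is a weak requirement, since a jump can be replaced by a very steep ramp. We therefore ask for the least \emph{Lipschitz constant} of a method that still fits non-linear data well. No continuous method can compete with all monotonic mappings (Proposition~\ref{prop:all}). Our benchmark is instead the class $\Hl$ of monotonic mappings for which one point on one criterion is worth at most $\lambda$ points of recommendation. Already for $\lambda=1$ this class contains all weighted averages, minima and maxima of the scores.

\paragraph{\underline{Our results}.}
Suppose that each of $n$ reviewers evaluates each of $m$ papers on $d$ criteria. A method is \emph{$\alpha$-accurate} if its $L(p,p)$ loss is at most $\alpha$ times the least loss in $\Hl$. It is \emph{$K$-stable} if moving every review by at most $\delta$, in the $L_1$ norm with scores weighted by $\lambda$, moves no grade by more than $K\delta$. Grading with a mapping from $\Hl$ fixed in advance is $1$-stable, so $K$ measures the amplification caused by learning.

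The obvious repair, which is to minimize the loss exactly over $\Hl$, performs badly. For $p>1$ and two reviewers it has $K\ge (m-1)/2$, even with one criterion (Proposition~\ref{prop:erm}).

Our main result is a lower bound for every learning rule (Theorem~\ref{thm:lower}), which we complement with a construction (Theorem~\ref{thm:upper}). For $2\le n\le m$, $d\ge2$ and $\alpha\ge2^{10}$, they show that the best constant $K^*$ of an $\alpha$-accurate method satisfies
\[
\Omega\Big(\frac{\mu}{p\log\alpha+\log\mu}\Big)\ \le\ 1+K^*\ \le\ O\Big(1+\frac{\mu}{p\log\alpha}\Big),
\qquad \mu=\min\{d,\log m\}.
\]
The lower bound holds for every $\alpha\ge2$. The two bounds agree up to a constant factor when $\alpha^p\ge\mu$, and up to a factor $O(\log\mu)$ in general.

There are thus two sources of instability. The one found in \cite{B} belongs to the method, and for any fixed $d$ it can be removed at the cost of a constant factor in the loss. The other does come from combining many criteria, and no accurate method avoids it.

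\paragraph{\underline{Related work}.}
The closest result is the discontinuity theorem of \cite{B}, which concerns one family of methods. Kitch and Shah \cite{kitch} recently proposed a regularized variant of the method of \cite{N}, with statistical guarantees for scores on a discrete grid. Algorithms for regression over Lipschitz functions, with or without monotonicity, appear in \cite{agarwal,gottlieb}. We know of no earlier lower bound on the stability of all approximate loss minimizers under perturbation of the score vectors.

Fitting a monotonic or Lipschitz function is closely tied to covering the edges of a graph of conflicting data points \cite{fischer,lange}, and we use this connection. Kumabe and Yoshida \cite{kumabe} give a $2$-approximation for vertex cover with Lipschitz constant $4$, and Fleming and Yoshida \cite{fleming} prove sensitivity lower bounds for approximation factors close to $1$. These works measure the total change in the output when vertex weights change or an edge is deleted. We bound the change in each individual grade when all reviews move slightly, and in this sense no constant approximation factor allows a Lipschitz constant independent of the size of the problem.

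Our lower bound hides each endpoint of a conflict in a large class of points that are too numerous to correct. A related idea underlies the locality lower bounds of Kuhn et al.\ \cite{kmw}, although our methods see the whole input. We describe a random tree from the viewpoint of a random leaf, in the manner of Lyons et al.\ \cite{lpp}. The upper bound combines known tools: McShane's extension formula \cite{mcshane}, the contraction behind entropic unbalanced transport \cite{chizat}, random partitions into balls \cite{charikar} and averaging over partitions \cite{leenaor}, and the nesting of parametric minimum cuts \cite{topkis,gallo}.

\section{Framework}

We use the non-hidden scores setting of \cite{B}. There is a set $\mathcal R=\{1,\dots,n\}$ of reviewers and a set $\mathcal P$ of $m$ papers. A \emph{data set} $D$ contains, for every $i\in\mathcal R$ and $a\in\mathcal P$, a \emph{review} made of a score vector $\bar x_{ia}\in[0,10]^d$ and a recommendation $y_{ia}\in[0,10]$. For each reviewer $i$ there must be a monotonic (coordinatewise non-decreasing) mapping $h_i$ such that $y_{ia}=h_i(\bar x_{ia})$ for all $a$.

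Throughout, $p\in[1,\infty)$ and $\lambda\ge1$. We write $t_+=\max\{t,0\}$, coordinatewise for vectors, and $\log$ for the logarithm in base $2$.

\paragraph{\underline{Two-step methods}.}
A \emph{two-step method} computes a solution $s_a=s_a(D)$ for every paper as follows.
\begin{enumerate}[wide, labelwidth=!, labelindent=0pt]
\item \emph{Learning.} By an arbitrary rule, it chooses a mapping $\hat h:[0,10]^d\to[0,10]$ depending on $D$, and sets $\hat y_{ia}=\hat h(\bar x_{ia})$.
\item \emph{Aggregation.} It lets $s_a$ be the smallest minimizer of $s\mapsto\sum_{i}|\hat y_{ia}-s|^p$.
\end{enumerate}
The $L(p,p)$-aggregation method of \cite{N,B} is the case in which $\hat h$ minimizes
\[
\loss(h)=\Big(\sum_{i\in\mathcal R}\sum_{a\in\mathcal P}|y_{ia}-h(\bar x_{ia})|^p\Big)^{1/p}
\]
over all monotonic mappings. This family includes the $L(1,1)$ method recommended in \cite{N}.

We need two properties of the second step. First, $s_a$ is a symmetric, non-decreasing function of $(\hat y_{ia})_i$ that commutes with adding a constant. For $p=1$ it is the left median, and for $p>1$ it is the root of $\sum_i\operatorname{sign}(s-\hat y_{ia})|s-\hat y_{ia}|^{p-1}$. Hence for any two inputs to this step,
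\begin{equation}\label{eq:nonexp}
|s_a-s'_a|\le\max_i|\hat y_{ia}-\hat y'_{ia}|.
\end{equation}
Second, the triangle inequality in $L_p$ and the minimality of $s_a$ give
\begin{equation}\label{eq:transfer}
n\,|s_a-y|^p\le 2^p\sum_i|\hat y_{ia}-y|^p\qquad\text{for every }y\in\mathbb R.
\end{equation}

\paragraph{\underline{Axioms}.}
Let $\Hl$ be the class of mappings $h:[0,10]^d\to[0,10]$ such that
\[
h(\bar x)-h(\bar x')\le\lambda\,\|(\bar x-\bar x')_+\|_1\qquad\text{for all }\bar x,\bar x'.
\]
These are exactly the monotonic mappings that are $\lambda$-Lipschitz for the $L_1$ norm. The first axiom asks the learned mapping to compete with them. It need not belong to $\Hl$ itself.

\begin{axiom}[$\alpha$-{\sc Accuracy}]
On every data set, $\loss(\hat h)\le\alpha\cdot\loss(h)$ for all $h\in\Hl$.
\end{axiom}

We equip reviews with the norm $\|(\bar x,y)\|=\lambda\|\bar x\|_1+|y|$, which expresses scores in units of recommendation, and put
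\[
\dist(D,D')=\max_{i,a}\big\|(\bar x_{ia},y_{ia})-(\bar x'_{ia},y'_{ia})\big\|.
\]

\begin{axiom}[$K$-{\sc Stability}]
For all data sets $D,D'$ and every paper $a$, we have $|s_a(D)-s_a(D')|\le K\cdot\dist(D,D')$.
\end{axiom}

We also refer to two axioms from \cite{B}. {\sc Consensus with score vectors} asks that $s_a=y$ whenever all reviews of $a$ equal the same pair $(\bar x,y)$. {\sc Efficiency with score vectors} asks that $s_a\ge s_b$ whenever some permutation $\pi$ of $\mathcal R$ has $\bar x_{ia}\ge\bar x_{\pi(i)b}$ and $y_{ia}\ge y_{\pi(i)b}$ for all $i$.

\section{Two repairs that fail}

Our first result explains why the benchmark has bounded slope. Its proof introduces a device that we use again later. For $\eta\in(0,1]$, define the \emph{tags}
\[
\bar e_i=\frac{\eta}{2n}\,(i,\,n-i)\quad(1\le i\le n),\qquad \bar e_{n+1}=\bar e_1 .
\]
The tags $\bar e_1,\dots,\bar e_n$ are pairwise incomparable and lie within $L_1$ distance $\eta$ of each other. The lists $(\bar e_i)_{i\in\mathcal R}$ and $(\bar e_{i+1})_{i\in\mathcal R}$ differ only in their order.

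\begin{proposition}\label{prop:all}
Let $n,m,d\ge2$. If the loss of a two-step method is always within a finite factor of the least loss of a monotonic mapping, then its solution is discontinuous in the score vectors.
\end{proposition}

\begin{proof}
Set all criteria but the first two to zero. Reviewer $i$ gives paper $b$ the review $(\bar e_{i+1},0)$, and gives every other paper $a$ the review $(\bar e_i+(\delta,0),10)$. For small $\delta\ge0$ her two score vectors are incomparable, so this is a data set. If $\delta>0$, a threshold on the sum of the scores fits all reviews. The method must then have zero loss, so $s_a=10$ and $s_b=0$. If $\delta=0$, papers $a$ and $b$ have the same score vectors up to order, so $s_a=s_b$.
\end{proof}

The next attempt is to shrink the hypothesis class to $\Hl$. Its Lipschitz constant grows at least linearly with the number of papers.

\begin{proposition}\label{prop:erm}
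Let $n=2$, $d=1$ and $p>1$. If $\hat h$ is chosen to minimize the loss over $\Hl$, then $K$-{\sc Stability} fails for every $K<(m-1)/2$.
\end{proposition}

\begin{proof}
Reviewer~1 always recommends $0$ and reviewer~2 always recommends $10$. In $D$, both give paper $j\in\{1,\dots,m\}$ the score $j/m$. All fitted values are then $5$, so $s_m(D)=5$. Obtain $D'$ by adding $\delta/\lambda$ to the scores of reviewer~2, for a small $\delta>0$. Then $\dist(D,D')=\delta$.

Put $v_j=5+(j-m/2)\delta$. We claim that the two fitted values of paper $j$ in $D'$ are $v_{j-1}$ and $v_j$. Linear interpolation of these values gives a mapping in $\Hl$. List the $2m$ values of a mapping in order of score, and parametrize the list by its first entry and its increments. For every mapping in $\Hl$, increments within a paper are at most $\delta$ and increments between papers are at least $0$. Our candidate meets all these bounds with equality.

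At the candidate, the partial derivatives of $\loss^p$ in the two values of paper $j$ add up to $g_j=p\,(v_{j-1}^{p-1}-v_{m-j}^{p-1})$. The numbers $g_j$ increase with $j$, have sum zero, and tend to zero with $\delta$. So the derivative in the first entry is zero, and the derivative in the increment after paper $j$ is $\sum_{k>j}g_k\ge0$. The derivative in the increment within paper $j$ is $-p\,v_{m-j}^{p-1}+\sum_{k>j}g_k$, which is negative for small $\delta$. Strict convexity now proves the claim. Hence $s_m(D')=(v_{m-1}+v_m)/2=5+(m-1)\delta/2$.
\end{proof}

\section{The best possible stability}

\subsection{A lower bound for all methods}

We now allow any learning rule. In particular, the next theorem covers exact or approximate loss minimization over any hypothesis class that contains $\Hl$.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n,m,d\ge2$, $\alpha\ge2$ and $\mu=\min\{d,\log m\}$. If a two-step method satisfies $\alpha$-{\sc Accuracy} and $K$-{\sc Stability}, then
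\[
1+K\ \ge\ \frac{c\,\mu}{p\log\alpha+\log\mu}.
\]
For any $\eta\in(0,1]$, this remains true if stability is required only when:
\begin{itemize}
\item all reviews of any one paper, in both $D$ and $D'$, have the same recommendation;
\item in each data set, the score vectors of any one paper lie within $L_1$ distance $\eta$ of each other;
\item $\dist(D,D')\le\eta$, and the reviews of paper $a$ are the same in $D$ and $D'$.
\end{itemize}
\end{thm}

The idea is as follows. Call a paper \emph{red} if everybody recommends $10$, and \emph{blue} if everybody recommends $0$. We plant a red and a blue paper that must receive the same solution. Around them we build two nearby data sets, each of which is fitted by a mapping from $\Hl$ on all but a small fraction of the papers. In the first, the planted red paper is distributed like a typical red paper, so the common solution must be high. In the second, the planted blue paper is distributed like a typical blue paper, so the common solution must be low.

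\begin{proof}
We first show that
\begin{equation}\label{eq:goal}
K\ge 3T/40
\end{equation}
whenever $T,M,\ell$ are positive integers with
\begin{equation}\label{eq:params}
\begin{gathered}
M\ge4(T+1)(20\alpha)^p,\qquad \ell=\lceil160\ln M\rceil,\\
d\ge \ell T+2,\qquad m\ge2(M+1)^{T+1}.
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 1: from words to reviews.}
A \emph{letter} is an element of $\Sigma=\{0,1\}^\ell$. A \emph{configuration} is a multiset $X$ of at most $m$ words from $\Sigma^T$, each colored red or blue. Put $y_\red=10$, $y_\blue=0$ and $\sigma=80/(\lambda\ell T)$, and note that $\sigma\le10$.

To turn $X$ into a data set, add red all-ones words, called \emph{fillers}, until there are $m$ elements, and assign the elements bijectively to the papers. Viewing a word $v$ as a vector of $\ell T$ bits, reviewer $i$ gives its paper the review
\[
\big((\sigma v,\ \bar e_i,\ 0,\dots,0),\ 10\big)\ \text{ if it is red},\qquad
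\big((\sigma v,\ \bar e_{i+1},\ 0,\dots,0),\ 0\big)\ \text{ if it is blue}.
\]
Because of the tags, her score vectors for red papers are incomparable with her score vectors for blue papers. She is therefore monotonic, whatever the first $\ell T$ scores are.

Papers with the same word have the same score vectors up to order, and so receive the same solution regardless of their colors. For a word $v$ occurring in $X$, let $f(X,v)\in[0,10]$ be this solution, averaged over the $m!$ assignments of elements to papers. The two axioms have the following consequences for $f$.

\begin{lemma}\label{lem:stab}
Suppose that $X'$ arises from $X$ by changing at most one letter in each element, keeping all colors, and that some element with word $v$ is unchanged. Then $|f(X,v)-f(X',v)|\le80K/T$.
\end{lemma}

\begin{proof}
Assign corresponding elements to the same paper. The two data sets are at distance at most $\lambda\sigma\ell=80/T$. Divide the segment between them into steps of length at most $\eta$. Every point of the segment is a data set, and every step meets the conditions listed in the theorem, with $a$ the paper of the unchanged element. Sum over the steps and average over the assignments.
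\end{proof}

Say that a word $u$ \emph{beats} a word $v$ if there are at least $\ell T/8$ bit positions at which $u$ has a $1$ and $v$ has a $0$.

\begin{lemma}\label{lem:acc}
Suppose that after deleting at most $J$ elements from $X$ some red element remains, and every remaining red word beats every remaining blue word. Then, summing over all elements of $X$, with word $v$ and color $\kappa$,
\[
\sum_{(v,\kappa)\in X}|f(X,v)-y_\kappa|^p\le(20\alpha)^pJ.
\]
\end{lemma}

\begin{proof}
Write $\bar x^\circ$ for the first $\ell T$ coordinates of $\bar x$, and let
\[
h(\bar x)=\max_u\big(10-\lambda\|(\sigma u-\bar x^\circ)_+\|_1\big)_+,
\]
where $u$ ranges over the remaining red words. Then $h\in\Hl$. It equals $10$ on the remaining red papers and on the fillers. It equals $0$ on the remaining blue papers, because $\lambda\sigma\ell T/8=10$. Thus $\loss(h)^p\le10^pnJ$. By $\alpha$-{\sc Accuracy} and \eqref{eq:transfer}, the claimed inequality holds for the solutions under each assignment. By convexity it holds for their average.
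\end{proof}

\medskip\noindent\emph{Step 2: trees and bushes.}
For a multiset $Y$ of colored words and a word $w$, let $Yw$ be the result of appending $w$ to every word of $Y$. Let $Y^*=Yw$, where $w$ is a single fresh, uniformly random letter. Unions of multisets count multiplicities, and $\bar\kappa$ is the color opposite to $\kappa$.

For each color $\kappa$ and $0\le t\le T$ we define two random multisets of words of length $t$, a \emph{tree} $Q^\kappa_t$ and a \emph{bush} $B^\kappa_t$. Some of their elements are \emph{principal}, and these all have color $\kappa$.
\begin{itemize}
\item $B_0^\kappa$ consists of $M-1$ principal empty words of color $\kappa$.
\item $Q_0^\kappa$ consists of $M$ principal empty words of color $\kappa$, and one empty word of color $\bar\kappa$.
\item For $t\ge1$, $B^\kappa_t$ is the union of $M-1$ independent copies of $(Q^\kappa_{t-1})^*$. Its principal elements are those of the copies.
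\item For $t\ge1$, $Q^\kappa_t$ is the union of $M$ independent copies of $(Q^\kappa_{t-1})^*$ and an independent copy of $(B^{\bar\kappa}_{t-1})^*$. Its principal elements are those of the $M$ copies.
\end{itemize}
All sizes are deterministic. By induction, $|B^\kappa_t|\le|Q^\kappa_t|\le(M+1)^{t+1}$, and $Q^\kappa_t$ has exactly $M^{t+1}$ principal elements. Since $M\ge2T$, the number of non-principal elements of $Q^\kappa_T$ is at most
\[
(M+1)^{T+1}-M^{T+1}\le(T+1)(M+1)^T\le2(T+1)M^T.
\]
The bush $B^\kappa_T$ has no more non-principal elements than the tree.

\begin{lemma}\label{lem:typical}
Let $X$ be the union of independent copies of $Q^\kappa_T$ and $B^{\bar\kappa}_T$, and let $v$ be the word of a uniformly chosen principal element of the tree. Then $\E\,|f(X,v)-y_\kappa|\le2$.
\end{lemma}

\begin{proof}
By \eqref{eq:params}, $X$ is a configuration. Index the principal elements by their positions in the recursion. Each has a word that is uniform on $\Sigma^T$. The red ones and the blue ones are independent of each other, since one color comes from the tree and the other from the bush. By Hoeffding's inequality for a binomial variable with parameters $\ell T$ and $1/4$, a given principal red word fails to beat a given principal blue word with probability at most $e^{-\ell T/32}\le M^{-5T}$. There are at most $M^{2T+2}\le M^{4T}$ such pairs. So with probability at least $9/10$ no pair fails.

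In that event Lemma~\ref{lem:acc} applies with $J=4(T+1)M^T$. The average of $|f(X,v)-y_\kappa|$ over the $M^{T+1}$ principal elements of the tree is then at most
\[
20\alpha\,\big(4(T+1)/M\big)^{1/p}\le1.
\]
The complementary event contributes at most $10\cdot\frac1{10}$ to the expectation.
\end{proof}

\medskip\noindent\emph{Step 3: two nearby configurations.}
Draw, all independently, uniform letters $z_1,\dots,z_T,z'_1,\dots,z'_T$ and one bush $B^\kappa_t$ for each color $\kappa$ and each $0\le t\le T$. Let $z=z_1\cdots z_T$, and let $P$ consist of one red and one blue empty word. For each color $\kappa$ define
\[
X^\kappa\ =\ Pz\ \cup\ \bigcup_{t=0}^{T}B^\kappa_t\,z_{t+1}z_{t+2}\cdots z_T
\ \cup\ \bigcup_{t=0}^{T-1}B^{\bar\kappa}_t\,z'_{t+1}z_{t+2}\cdots z_T\ \cup\ B^{\bar\kappa}_T .
\]
An element that comes from a bush of level $t<T$ can differ between $X^\red$ and $X^\blue$ only in its letter number $t+1$. The planted pair $Pz$ and the bushes of level $T$ are the same in both.

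We claim that $(X^\kappa,z)$ has the distribution of the pair $(X,v)$ in Lemma~\ref{lem:typical}. Put
\[
V_0=P\cup B_0^\kappa,\qquad V_t=V_{t-1}z_t\ \cup\ B^\kappa_t\ \cup\ B^{\bar\kappa}_{t-1}z'_t\quad(1\le t\le T).
\]
Then $X^\kappa=V_T\cup B_T^{\bar\kappa}$, and $B_T^{\bar\kappa}$ is independent of $(V_T,z)$. It is thus enough to show that $(V_t,\,z_1\cdots z_t)$ is distributed as $Q^\kappa_t$ together with the word of a uniform principal element.

This is clear for $t=0$. For $t\ge1$, a uniform principal element of $Q^\kappa_t$ is obtained by choosing one of the $M$ copies of $(Q^\kappa_{t-1})^*$ uniformly, and then a uniform principal element in it. By induction, the chosen copy and word are distributed as $(V_{t-1}z_t,\,z_1\cdots z_t)$. The other $M-1$ copies form an independent bush $B^\kappa_t$. The rest of the tree is an independent copy of $(B^{\bar\kappa}_{t-1})^*$. These are the three parts of $V_t$, which proves the claim.

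Applying Lemma~\ref{lem:typical} to both colors, and then Lemma~\ref{lem:stab}, we obtain
\[
8-2\ \le\ \E f(X^\red,z)-\E f(X^\blue,z)\ \le\ 80K/T.
\]
This is \eqref{eq:goal}.

\medskip\noindent\emph{Step 4: the parameters.}
Let $\Lambda=p\log\alpha+\log\mu\ge1$, $M=\lceil8\mu(20\alpha)^p\rceil$ and $\ell=\lceil160\ln M\rceil$. Since $\alpha\ge2$, both $\log(M+1)$ and $\ell$ are $O(\Lambda)$. So there is an absolute constant $C_1\ge1$ such that $\ell T+2$ and $\log\big(2(M+1)^{T+1}\big)$ are at most $C_1\Lambda T$ for all $T\ge1$. Take $T=\lfloor\mu/(C_1\Lambda)\rfloor\le\mu$. If $T\ge1$, then \eqref{eq:params} holds and gives \eqref{eq:goal}. If $T=0$, then \eqref{eq:goal} is trivial. In both cases $1+K\ge3(T+1)/40\ge3\mu/(40C_1\Lambda)$.
\end{proof}

\begin{remark}
The proof covers three variants.
\begin{enumerate}[label=(\roman*)]
\item The second step may be the mean or the median, for any $p$. Both are symmetric, take values in $[0,10]$ and satisfy \eqref{eq:transfer}, which is all we used.
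\item The method may be randomized, with accuracy imposed on the expected loss and stability on the expected solution. One includes its randomness in the average that defines $f$.
\item For even $n$, the tags may instead alternate between $(10,0)$ and $(0,10)$. The score vectors of a paper are then no longer close to each other, but every reviewer simply copies one criterion. So the bound also holds when all reviewers use linear mappings from $\Hl$.
\end{enumerate}
\end{remark}

\subsection{A method that nearly attains the bound}

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that for all $n,m,d\ge1$ and $\alpha\ge2^{10}$, some two-step method with $\hat h\in\Hl$ satisfies $\alpha$-{\sc Accuracy} and $K$-{\sc Stability} for
\[
K=C\Big(1+\frac{\min\{d,\log(nm)\}}{p\log\alpha}\Big).
\]
The method satisfies {\sc Efficiency with score vectors}. It satisfies {\sc Consensus with score vectors} on all data sets in which every reviewer uses a mapping from $\Hl$.
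\end{thm}

List the $N=nm$ reviews in a fixed order as $r_k=(\bar x_k,y_k)$. The \emph{conflict} between two points $r=(\bar x,y)$ and $r'=(\bar x',y')$ of $[0,10]^{d+1}$ is
\[
w(r,r')=\max\big\{\,y-y'-\lambda\|(\bar x-\bar x')_+\|_1,\ \ y'-y-\lambda\|(\bar x'-\bar x)_+\|_1\,\big\}.
\]
This function is symmetric, at most $10$, zero when $r=r'$, and $1$-Lipschitz in each argument. If $h\in\Hl$ has errors $\varepsilon_k=|y_k-h(\bar x_k)|$, then
\begin{equation}\label{eq:conflict}
w(r_j,r_k)\le\varepsilon_j+\varepsilon_k.
\end{equation}
For $\gamma>0$, let $G_\gamma$ be the graph on $\{1,\dots,N\}$ that joins $j$ and $k$ when $w(r_j,r_k)>\gamma$. Let $\tau_\gamma$ be the least size of a vertex cover of $G_\gamma$. The next lemma, proved in Appendix~A, selects in a stable way the reviews to be corrected at scale $\gamma$.

\begin{lemma}\label{lem:cover}
There is an absolute constant $A$ such that for all $\gamma>0$ and $\rho\ge1$, some map $D\mapsto u(D)\in[0,1]^N$ has the following properties.
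\begin{enumerate}[label=(\alph*)]
\item If $w(r_j,r_k)\ge2\gamma$, then $u_j=1$ or $u_k=1$.
\item At most $64^\rho\tau_\gamma$ coordinates of $u$ are positive, and $u_k=0$ if $k$ is isolated in $G_\gamma$.
\item $\|u(D)-u(D')\|_\infty\le A\,(1+\nu/\rho)\dist(D,D')/\gamma$, where $\nu=\min\{d,\log N\}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\rho=(p\log\alpha)/10\ge1$. Let $\gamma$ range over the powers $2^t$ with $t\in\mathbb Z$, and let $u^\gamma$ be given by Lemma~\ref{lem:cover}. By (b), $u^\gamma=0$ for $\gamma\ge10$. Define
\[
c_k=\sup_\gamma\,4\gamma u^\gamma_k,\qquad
\hat h(\bar x)=\max_k\big(y_k-c_k-\lambda\|(\bar x_k-\bar x)_+\|_1\big)_+ .
\]
Then $\hat h\in\Hl$.

\medskip\noindent\emph{Accuracy.}
If $w(r_j,r_k)>0$, choose $\gamma$ with $2\gamma\le w(r_j,r_k)<4\gamma$ and apply (a). This shows that $c_j+c_k\ge w(r_j,r_k)$ for all $j,k$. Hence every term in the maximum defining $\hat h(\bar x_j)$ is at most $y_j+c_j$. The term $k=j$ is at least $y_j-c_j$. Therefore
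\begin{equation}\label{eq:fit}
|\hat h(\bar x_j)-y_j|\le c_j.
\end{equation}
Now fix $h\in\Hl$, with errors $\varepsilon_k$. By \eqref{eq:conflict}, the set $\{k:\varepsilon_k>\gamma/2\}$ is a vertex cover of $G_\gamma$. Using (b) and summing a geometric series,
\[
\sum_kc_k^p\ \le\ 64^\rho\sum_\gamma(4\gamma)^p\tau_\gamma
\ \le\ 64^\rho\sum_k\sum_{\gamma<2\varepsilon_k}(4\gamma)^p
\ \le\ 2\cdot 8^p\cdot64^\rho\sum_k\varepsilon_k^p .
\]
Since $64^{\rho/p}=\alpha^{3/5}$ and $\alpha^{2/5}\ge16$, we get $\loss(\hat h)\le16\,\alpha^{3/5}\loss(h)\le\alpha\loss(h)$.

\medskip\noindent\emph{Stability.}
Let $\dist(D,D')=\delta$. By (c), each $4\gamma u_k^\gamma$ changes by at most $4A(1+\nu/\rho)\delta$. This bound does not depend on $\gamma$, so it also holds for $c_k$. Each quantity $y_k-\lambda\|(\bar x_k-\bar x_j)_+\|_1$ changes by at most $2\delta$. So each fitted value $\hat h(\bar x_j)$ changes by at most $\big(2+4A(1+\nu/\rho)\big)\delta$, and by \eqref{eq:nonexp} so does each solution.

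\medskip\noindent\emph{Efficiency and consensus.}
Efficiency holds because $\hat h$ is monotonic and the second step is symmetric and non-decreasing. Suppose that every $h_i$ is in $\Hl$ and that all reviews of $a$ equal $r=(\bar x,y)$. Any review $r'$ lies on the graph of some $h_i$, and so does $r$. By the definition of $\Hl$, we have $w(r,r')\le0$. The reviews of $a$ are thus isolated in every $G_\gamma$. By (b) and \eqref{eq:fit}, $\hat h(\bar x)=y$, and hence $s_a=y$.
\end{proof}

When $n\le m$ we have $\log(nm)\le2\log m$, and the two theorems combine as follows.

\begin{corollary}
Let $2\le n\le m$, $d\ge2$, $\alpha\ge2^{10}$ and $\mu=\min\{d,\log m\}$. Let $K^*$ be the infimum of all $K$ for which some two-step method satisfies $\alpha$-{\sc Accuracy} and $K$-{\sc Stability}.
\begin{itemize}
\item For fixed $p$ and $\alpha$, as $\mu\to\infty$, we have $K^*=\Omega(\mu/\log\mu)$ and $K^*=O(\mu)$.
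\item If $\alpha^p\ge\mu$, then $1+K^*=\Theta\big(1+\mu/(p\log\alpha)\big)$, with absolute constants.
\end{itemize}
\end{corollary}

\section{Conclusions}

The discontinuity found by Barcel\'o et al.\ can be repaired without assuming that reviewers are linear. With a fixed number of criteria, a method can compete, up to a constant factor, with every monotonic mapping of slope at most $\lambda$, and have a Lipschitz constant that does not depend on the size of the conference. For large conferences, however, that constant must grow almost linearly with the number of criteria. This is so even on data where reviewers agree on all recommendations and almost agree on all scores.

The results have several limits. The lower bound is asymptotic and concerns worst-case perturbations of many reviews at once. With our constants, it says nothing numerically about a review form with five criteria. The factor $2^{10}$ in Theorem~\ref{thm:upper} was not optimized, and we prove no upper bound for smaller $\alpha$. We do not claim that the method is consistent or strategy-proof in the sense of \cite{B}, or that the construction giving the bound in terms of $d$ is computationally efficient.

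The main question left open is the factor $\log\mu$ between the two bounds for fixed $p$ and $\alpha$. It arises because each of the $T$ levels of a tree adds about a $1/M$ fraction of non-principal papers, so that $M$ has to grow with $T$. It would also be interesting to treat $L(p,q)$ losses with $p\ne q$, and norms other than $L_1$ on the score vectors.

\section*{Appendix A}

We prove Lemma~\ref{lem:cover} by two constructions. Both satisfy (a) and (b). The first satisfies (c) with $\log N$ in place of $\nu$, and the second with $d$ in place of $\nu$. We use whichever bound is smaller, a choice that does not depend on the data. To \emph{clip} a number to an interval is to replace it by the nearest point of that interval.

\subsection*{A.1\quad A bound in terms of the number of reviews}

Let $\varphi_{jk}$ be $2w(r_j,r_k)/\gamma-3$, clipped to $[-1,1]$. Thus $\varphi_{jk}=1$ if the conflict is at least $2\gamma$, and $\varphi_{jk}=-1$ if $j$ and $k$ are not adjacent in $G_\gamma$, which includes the case $j=k$. Put $\beta=\rho+2\ln N$. Let $v$ be the minimizer over $[0,\infty)^N$ of the strictly convex and coercive function
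\[
\Phi(v)=\frac1\rho\sum_k\big(e^{\rho v_k}-1\big)+\frac1{2\beta}\sum_{j,k}e^{\beta(\varphi_{jk}-v_j-v_k)} .
\]
The partial derivative in $v_k$ is $e^{\rho v_k}-e^{-\beta v_k}\sum_je^{\beta(\varphi_{jk}-v_j)}$. At the minimizer it is non-negative, and it vanishes if $v_k>0$. Equivalently,
\begin{equation}\label{eq:fixed}
v_k=\frac1{\rho+\beta}\Big(\ln\sum_je^{\beta(\varphi_{jk}-v_j)}\Big)_+ .
\end{equation}
Let $u_k$ be $6v_k-1$, clipped to $[0,1]$.

\medskip\noindent\emph{Property (a).}
If $\varphi_{jk}=1$, then \eqref{eq:fixed} gives $(\rho+\beta)v_k\ge\beta(1-v_j)$. Since $\rho\le\beta$, we have $2v_k+v_j\ge1$. So $v_j$ or $v_k$ is at least $1/3$.

\medskip\noindent\emph{Property (b).}
If $k$ is isolated, the sum in \eqref{eq:fixed} is at most $Ne^{-\beta}<1$, so $v_k=0$. This also settles the case $\tau_\gamma=0$. Otherwise let $v^\circ$ be $2$ on a minimum vertex cover and $0$ elsewhere. Then $\varphi_{jk}-v^\circ_j-v^\circ_k\le-1$ for all $j,k$, and so
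\[
\sum_k\big(e^{\rho v_k}-1\big)\le\rho\,\Phi(v^\circ)\le\tau_\gamma(e^{2\rho}-1)+\frac{\rho}{2\beta}N^2e^{-\beta}\le e^{2\rho}\tau_\gamma .
\]
Every $k$ with $u_k>0$ contributes at least $1/6$ to the left side. There are therefore at most $6e^{2\rho}\tau_\gamma\le64^\rho\tau_\gamma$ such $k$.

\medskip\noindent\emph{Property (c).}
Let $\varphi',v'$ correspond to $D'$. The logarithm of a sum of exponentials is $1$-Lipschitz for the maximum norm. Hence \eqref{eq:fixed} gives
\[
\|v-v'\|_\infty\le\frac{\beta}{\rho+\beta}\big(\|\varphi-\varphi'\|_\infty+\|v-v'\|_\infty\big),
\]
where $\|\cdot\|_\infty$ is the largest absolute value of an entry. Thus $\|v-v'\|_\infty\le(\beta/\rho)\|\varphi-\varphi'\|_\infty$. Since $\|\varphi-\varphi'\|_\infty\le4\dist(D,D')/\gamma$, the vector $u$ changes by at most $24\,(1+2\ln N/\rho)\dist(D,D')/\gamma$.

\subsection*{A.2\quad A bound in terms of the number of criteria}

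We round the reviews to the cells of random partitions. The edges of the conflict graph then no longer depend on the data, and only the presence of the vertices does.

\paragraph{\underline{Nested covers}.}
Fix a finite bipartite graph, and write $\Gamma(Y)$ for the set of neighbors of $Y$. Let $U$ be a set of left vertices and $W$ a set of right vertices. For $Y\subseteq U$, the smallest vertex cover of the subgraph induced by $U\cup W$ whose left part is $U\setminus Y$ equals
\[
(U\setminus Y)\cup(\Gamma(Y)\cap W).
\]
Its size is $|U|-g_W(Y)$, where $g_W(Y)=|Y|-|\Gamma(Y)\cap W|$. So maximizers of $g_W$ give minimum covers.

Suppose that $U\subseteq U'$ and $W\supseteq W'$. Let $Y\subseteq U$ maximize $g_W$, and let $Y'\subseteq U'$ maximize $g_{W'}$. Then
\begin{align*}
g_{W'}(Y\cup Y')-g_{W'}(Y')
&=|Y\setminus Y'|-\big|(\Gamma(Y)\setminus\Gamma(Y'))\cap W'\big|\\
&\ge|Y\setminus Y'|-\big|(\Gamma(Y)\setminus\Gamma(Y\cap Y'))\cap W\big|\\
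&=g_W(Y)-g_W(Y\cap Y')\ \ge\ 0,
\end{align*}
so $Y\cup Y'$ also maximizes $g_{W'}$. The case $U=U'$, $W=W'$ shows that there is a largest maximizer $Y(U,W)$. The general case shows that
\begin{equation}\label{eq:nested}
U\subseteq U',\quad W\supseteq W'\quad\Longrightarrow\quad Y(U,W)\subseteq Y(U',W').
\end{equation}

\paragraph{\underline{Random partitions}.}
Let $Z=[0,10]^{d+1}$, with the norm on reviews, and put
\[
R=\frac\gamma8,\qquad \theta=\frac{R\rho}{6(d+1)+2\rho}\le\frac R2 .
\]
Draw a sequence of independent centers, uniformly from a box that contains all points within distance $2R$ of $Z$. Assign each point of $Z$ to the first center within distance $R$ of it. By compactness, this almost surely partitions $Z$ into finitely many \emph{cells}, each of diameter at most $\gamma/4$. The \emph{depth} of $r\in Z$ is its distance from the points of $Z$ outside its cell, or $\infty$ if there are none.

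If the first center within distance $R+\theta$ of $r$ is within distance $R-\theta$ of $r$, then $r$ has depth at least $\theta$. Comparing volumes, this has probability
\[
\Big(\frac{R-\theta}{R+\theta}\Big)^{d+1}\ge e^{-3(d+1)\theta/R}\ge e^{-\rho/2},
\]
where we used $\ln\frac{1+s}{1-s}\le3s$ for $0\le s\le1/2$.

Draw two independent partitions, a left one and a right one. Form a bipartite graph whose left vertices are the pairs $(j,F)$ with $1\le j\le N$ and $F$ a left cell, and whose right vertices are the pairs $(k,F')$ with $1\le k\le N$ and $F'$ a right cell. Join two such vertices if $w(r,r')\ge2\gamma$ for some $r\in F$ and $r'\in F'$. In that case $w\ge3\gamma/2>\gamma$ on all of $F\times F'$. This graph does not depend on the data.

\paragraph{\underline{A sweep for fixed partitions}.}
Given $D$, the \emph{left copy} of review $k$ is the vertex formed by $k$ and the left cell containing $r_k$. Its \emph{right copy} is defined in the same way. For $t\in(0,\theta)$, let $U_t$ be the set of left copies of reviews with left depth greater than $t$. Let $W_t$ be the set of right copies of reviews with right depth greater than $\theta-t$. Put
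\[
Y_t=Y(U_t,W_t),\qquad O_t=W_t\setminus\Gamma(Y_t),\qquad S_t=(U_t\setminus Y_t)\cup(W_t\setminus O_t).
\]
Then $S_t$ is a minimum vertex cover of the subgraph induced by $U_t\cup W_t$. Every edge of this subgraph joins copies of two reviews that are adjacent in $G_\gamma$. Hence $|S_t|\le2\tau_\gamma$, and $S_t$ contains no copy of a review that is isolated in $G_\gamma$.

Suppose that $\dist(D,D')\le\delta$ and $0<t\le t+\delta<\theta$. A point of depth greater than $\delta$ stays in its cell when moved by at most $\delta$, and loses at most $\delta$ in depth. This gives the first line below, and \eqref{eq:nested} gives the second:
\begin{align*}
U_{t+\delta}(D)&\subseteq U_t(D'), & W_{t+\delta}(D)&\supseteq W_t(D'),\\
Y_{t+\delta}(D)&\subseteq Y_t(D'), & O_{t+\delta}(D)&\supseteq O_t(D').
\end{align*}
For each of the four families $U_t,W_t,Y_t,O_t$, consider the set of times $t$ at which it contains a copy of review $k$. Taking $D'=D$ shows that this set is an interval. The inclusions, together with those obtained by exchanging $D$ and $D'$, show that its length changes by at most $\delta$ between the two data sets.

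Now let
\[
v_k=\frac1\theta\int_0^\theta(\text{number of copies of review $k$ in }S_t)\,dt\ \in[0,2].
\]
The number $\theta v_k$ is a signed sum of the four lengths. We have thus shown that
\begin{equation}\label{eq:sweep}
|v_k(D)-v_k(D')|\le\frac{4}{\theta}\dist(D,D'),\qquad\sum_kv_k\le2\tau_\gamma,
\end{equation}
and that $v_k=0$ for isolated $k$.

\paragraph{\underline{Averaging over the partitions}.}
Put $V_k=(\E\,v_k^\rho)^{1/\rho}$. The variables $v_k$ are measurable, because cells, depths and adjacency are defined by semialgebraic conditions on the centers. Let $u_k$ be $12V_k-1$, clipped to $[0,1]$. This is a deterministic function of $D$.

\medskip\noindent\emph{Property (a).}
Suppose that $w(r_j,r_k)\ge2\gamma$. With probability at least $e^{-\rho}$, the left depth of $r_j$ and the right depth of $r_k$ are both at least $\theta$. The left copy of $j$ and the right copy of $k$ are then adjacent and lie in $U_t\cup W_t$ for every $t$, so $v_j+v_k\ge1$. By Minkowski's inequality, $V_j+V_k\ge1/e>1/3$. So $V_j$ or $V_k$ exceeds $1/6$.

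\medskip\noindent\emph{Property (b).}
By \eqref{eq:sweep} and $v_k\le2$, we have $\sum_kV_k^\rho\le2^{\rho-1}\,\E\sum_kv_k\le2^\rho\tau_\gamma$. Hence at most $24^\rho\tau_\gamma$ indices have $V_k>1/12$. Isolated reviews have $V_k=0$.

\medskip\noindent\emph{Property (c).}
By \eqref{eq:sweep} and Minkowski's inequality, $V_k$ is $(4/\theta)$-Lipschitz. So $u_k$ is $(48/\theta)$-Lipschitz, and $1/\theta\le96\,(1+d/\rho)/\gamma$. This completes the proof of Lemma~\ref{lem:cover}. \qed

\end{document}
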